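# The Resolution Limit of the Curvature Sensitivity Model for Partial Counterfactual Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual queries depend on the joint law of the potential outcomes, while data reveal only its marginals. The *Curvature Sensitivity Model* (CSM) of Melnychuk, Frauen and Feuerriegel restricts this law through a bound $\kappa$ on the curvature of the level sets of the outcome mechanism. In this paper, we determine how much this restriction can add to the assumption-free bounds. We first prove that it adds nothing once $\kappa>8$, if the query is the expected counterfactual outcome given that the factual outcome lies in a set of positive probability. We then study all bounded queries that distinguish $k$ levels of each outcome. For $K$ treatments and $d$-dimensional noise, we find a threshold at

$$k\asymp\kappa^{D},\qquad D=d+\frac{d(d+1)}{2^K-2}.$$

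Far below the threshold, the CSM bounds of every query are close to the assumption-free ones. Far above it, the CSM shrinks the ignorance interval of some event from $[0,1]$ almost to a point. For a binary treatment and two-dimensional noise, the threshold is $\kappa^5$. The proof combines (i) a positive-fraction Erdős–Szekeres theorem with (ii) a rolling-ball property of level sets.

## 1 Introduction

Counterfactual inference concerns outcomes under treatments that were not given. A typical question is: *Among untreated patients whose blood pressure ended in the normal range, what would the average have been under the drug?* Even a randomized trial leaves this open. The trial identifies the law of each potential outcome, but not their coupling.

There are two classical responses. (1) One can assume a mechanism that is monotone in a scalar noise, which fixes the coupling [13]. (2) One can allow all couplings and report the resulting *assumption-free bounds* [8, 10]. Melnychuk, Frauen and Feuerriegel [11] proposed the CSM as a scale between the two. Their noise is uniform on a $d$-dimensional cube, and the level sets of the mechanism have principal curvatures of size at most $\kappa$. They estimate the resulting bounds with a generative model and leave the sharp bounds for $\kappa>0$ open. They also suggest an extension to categorical treatments.

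In this paper, we ask **how narrow any valid CSM bound can be**. We compare the sharp CSM bounds with the assumption-free bounds, so our lower bounds on the width of the ignorance interval apply to every estimator. Two phenomena appear. For the expected counterfactual outcome, the scale ends at a small finite value of $\kappa$. For general queries, the scale does not end, but a model with large $\kappa$ substantially constrains only very fine features of the coupling. We determine how fine, up to a constant factor.

Our **main contributions** are:

1. We prove that, for $\kappa>8$, the CSM bounds on the expected counterfactual outcome *equal* the assumption-free bounds, for every set of factual outcomes of positive probability (Theorem 1).
2. We construct mechanisms showing that the CSM is nearly uninformative about *every* bounded query with $k\ll\kappa^D$ outcome levels (Theorem 2(i)).
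3. We prove that the exponent $D$ is optimal, for every $d\ge2$ and every number of treatments (Theorem 2(ii)).

## 2 Related Work

**(1) Counterfactual identification.** Point identification is known for bijective mechanisms [13] and, more recently, under transport or covariate assumptions [3, 5]. Without such restrictions, every coupling arises from a Markovian structural causal model (SCM); see [4]. Sharp bounds are then of Fréchet type [8], and for conditional means they are trimming bounds [10].

**(2) Counterfactual sensitivity models.** The closest work is [11]. It gives explicit bounds at $\kappa=0$, with an informal proof, and a qualitative claim of informativeness for finite $\kappa$. We comment on that claim after Theorem 1. Later sensitivity models constrain a cross-world correlation [2] or a copula [9] directly. They do not address what a curvature bound implies.

**(3) Combinatorics and geometry.** We use the positive-fraction version of the Erdős–Szekeres theorem [7] due to Suk and Zeng [15]. Our hard event is the standard lexicographic example for that theorem [15, Remark 2.5], with sizes adapted to the geometry. Approximation by piecewise monotone couplings goes back to shuffles of Min [12]. Perturbations of width $\ell$ and height $\ell^2$ are familiar from entropy bounds for smooth boundaries [6]. Lemma 1 is a variant of the planar Reeb foliation. Lemma 2 is related to the theorems of Blaschke [1] and Pestov–Ionin [14], and the idea of fitting a ball inside a level set already appears in [11].

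**Research gap.** We know of no published sharp CSM bound at a positive value of $\kappa$, and of no result on the resolution at which the CSM becomes informative.

## 3 Saturation at Finite Curvature

### 3.1 Preliminaries

**Notation.** We write $[N]=\{1,\dots,N\}$ and $\Omega=(0,1)^d$ with $d\ge2$. The symbol $|\cdot|$ denotes Euclidean norm, Lebesgue measure or cardinality, and $\mathbb B(x,r)$ is an open ball. A $C^2$ function on an open set is **$\kappa$-regular** if its gradient never vanishes and all principal curvatures of its level sets lie in $[-\kappa,\kappa]$.

**SCMs.** The treatment $A$ takes each value in $[K]$, $K\ge2$, with positive probability. It is independent of the noise $U\sim\mathrm{Unif}(\Omega)$. The potential outcomes are $Y_a=f_Y(a,U)$, and we observe $Y=Y_A$. Throughout, each observational distribution $\mathbb P(Y\mid a)$ has a finite mean and is carried by an open interval on which it has a positive $C^1$ density. Its CDF $\mathbb F_a$ is then a $C^2$ diffeomorphism from that interval onto $(0,1)$.

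**Definition 1 (CSM [11]).** $\mathrm{CSM}_d(\kappa)$ is the class of SCMs that induce the given observational distributions and in which every $f_Y(a,\cdot)$ is $\kappa$-regular on $\Omega$.

The absence of critical points is part of the model in [11]; see Step 2 in the proof of their Theorem 2.

We call a $\kappa$-regular function $R:\Omega\to(0,1)$ a **$\kappa$-rank** if $R(U)$ is uniform. Through $f_Y(a,\cdot)=\mathbb F_a^{-1}\circ R_a$, the outcome mechanisms of $\mathrm{CSM}_d(\kappa)$ correspond exactly to tuples $\mathbf R=(R_1,\dots,R_K)$ of $\kappa$-ranks.

The *ignorance interval* of a query runs from its infimum to its supremum over $\mathrm{CSM}_d(\kappa)$. The *assumption-free interval* is defined in the same way over all couplings of the observational distributions. Background is in Appendix A, and all proofs are in Appendix B.

### 3.2 Folding a Crease

A function of $u_1$ that rises and then falls has a crease or a critical point. The following lemma removes this defect with the help of a second noise coordinate, and it preserves the distribution exactly.

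**Lemma 1 (Folding).** *Let $r_-,r_+>1/\kappa$, let $W=(-r_-,r_+)\times(0,1)$, and let $T(x)=\max(-x/r_-,\,x/r_+)$. There is a $\kappa$-regular function $G:W\to(0,1)$ that is uniformly distributed under normalized area and satisfies $G(x,y)=T(x)$ whenever $T(x)$ is sufficiently close to $1$.*

We use the lemma as follows. Suppose that a function equals $\psi(T(u_1-c))$ on the slab $\{-r_-<u_1-c<r_+\}$, where $\psi\in C^2(0,1)$ and $\psi'\neq0$. To **fold the crease** is to replace the function on this slab by $\psi(G(u_1-c,u_2))$. The new function is $\kappa$-regular in the slab and is unchanged near its two walls. It has the same distribution on the slab, since $T$ and $G$ are both uniform.

### 3.3 Set-Valued Evidence and Assumption-Free Bounds

The query of [11] is $\mathbb E(Y_a\mid A=a',Y=y')$ with $a\ne a'$. We condition on $Y\in S$ instead. This covers rounded measurements, and the query does not depend on a choice of conditional expectation on null sets.

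**Theorem 1 (Saturation).** *Let $d\ge2$ and $a\ne a'$. Let $S$ be a Borel set with $q=\mathbb P(Y\in S\mid a')>0$. If*

$$\kappa>\frac{4}{\max(q,1-q)},$$

*and in particular if $\kappa>8$, then the ignorance interval of $\mathbb E(Y_a\mid A=a',Y\in S)$ under $\mathrm{CSM}_d(\kappa)$ equals the assumption-free interval*

$$\left[\frac1q\int_0^q\mathbb F_a^{-1}(t)\,dt,\ \ \frac1q\int_{1-q}^1\mathbb F_a^{-1}(t)\,dt\right].\tag{1}$$

**Example 1 (Normal outcomes).** Let both outcomes be standard normal, as in the first synthetic dataset of [11]. Let $S$ be the central interval of probability $0.1$. Rank preservation and rank reversal both give the value $0$. For every $\kappa\ge4.5$, the sharp CSM interval is the assumption-free one, approximately $[-1.755,1.755]$. For comparison, the fitted models shown in [11, Example 4] use $\kappa=50$.

Theorem 1 has three consequences.

(1) The constant $8$ depends neither on the observational distributions nor on the complexity of $S$.

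(2) Our proof makes the conditional law of $Y_a$ approach the lower or upper $q$-tail of its marginal in total variation. The bounds on the conditional CDF of $Y_a$ are therefore assumption-free as well.

(3) For a compact support $[l_a,u_a]$, Theorem 2 of [11] asserts a lower bound $l(\kappa,d)>l_a$ on the query with evidence $Y=y'$. Our query averages that one over $S$, and the left endpoint of (1) tends to $l_a$ as $q\to0$. Hence, for $\kappa>4$, no such number is valid for all $y'$ in an interval. The argument in [11] takes the level sets to be mutually diffeomorphic, whereas Lemma 1 produces both connected and disconnected level sets without a critical point. We do not use that theorem.

## 4 Resolution Limit

We now allow all bounded queries, and we measure a query by the number of outcome levels that it distinguishes.

**Definition 2 ($k$-level query).** A $k$-level query is $\mathbb E\,g(Y_1,\dots,Y_K)$, where $g:\mathbb R^K\to[0,1]$ is constant on the products of intervals from some partitions of the $K$ axes into at most $k$ intervals each.

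The intervals may have arbitrary probabilities. Examples are the probabilities of benefit and harm on a $k$-point scale, and the probability that a given treatment is best on that scale.

The extreme cases are described by matchings. Put $I_i=(\frac{i-1}N,\frac iN)$. A **matching** is a set $X\subset[N]^K$ that each coordinate projection maps bijectively onto $[N]$. For $K=2$, it is the graph of a permutation. We write

$$\square_x=\prod_{a=1}^K I_{x_a},\qquad E_X=\bigcup_{x\in X}\square_x,\qquad D=d+\frac{d(d+1)}{2^K-2}.$$

We first present three lemmas. The first describes the local geometry that the CSM imposes. The other two determine the size at which matchings stop being realizable.

**Lemma 2 (Rolling balls and lenses).** *Let $h$ be $\kappa$-regular on $\Omega$, let $\nu=\nabla h/|\nabla h|$, and let $0<r<1/\kappa$. Let $x,y\in\Omega$ be at distance more than $2r$ from $\partial\Omega$. Then:*

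*(a) $h>h(x)$ on $\mathbb B(x+r\nu(x),r)$, and $h<h(x)$ on $\mathbb B(x-r\nu(x),r)$.*

*(b) $|\nu(x)-\nu(y)|^2\le4|x-y|/r$.*

*(c) Suppose that $y=x+\ell e$ for a unit vector $e$ with $e\cdot\nu(x),\,e\cdot\nu(y)\ge\gamma>0$, and that $0<\ell\le\gamma r$. Then, for a constant $c_d>0$,*

$$\big|\{h(x)<h<h(y)\}\big|\ \ge\ c_d\,r^{(d-1)/2}(\gamma\ell)^{(d+1)/2}.$$

In the remaining statements, $\varepsilon\in(0,1)$ is fixed. The positive constants $c,C,\kappa_0$ depend only on $d$, $K$ and $\varepsilon$, and may differ between statements.

**Lemma 3 (Realizable matchings).** *For every $\kappa\ge\kappa_0$, there is an integer $N\ge c\kappa^D$ such that every matching $X\subset[N]^K$ admits $\kappa$-ranks with $\mathbb P(\mathbf R\in E_X)\ge1-\varepsilon$.*

**Lemma 4 (An unrealizable matching).** *For every $\kappa\ge0$, there is a matching $X\subset[N]^K$ with $2\le N\le C(1+\kappa)^D$ such that all $\kappa$-ranks satisfy $\mathbb P(\mathbf R\in E_X)\le\varepsilon$.*

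These lemmas lead to our main result.

**Theorem 2 (Resolution limit of the CSM).** *Let $d,K\ge2$.*

*(i) If $k\le c\kappa^D$, then, for every $k$-level query, each endpoint of the ignorance interval under $\mathrm{CSM}_d(\kappa)$ is within $\varepsilon$ of the corresponding assumption-free endpoint.*

*(ii) If $k\ge C(1+\kappa)^D$, then some event is a $k$-level query with assumption-free interval $[0,1]$ and with ignorance interval under $\mathrm{CSM}_d(\kappa)$ contained in $[0,\varepsilon]$.*

The constants do not depend on the observational distributions. Some values of $D$ are:

| | $K=2$ | $K=3$ | $K=4$ |
|---|---|---|---|
| $d=2$ | $5$ | $3$ | $17/7$ |
| $d=3$ | $9$ | $5$ | $27/7$ |
| $d=4$ | $14$ | $22/3$ | $38/7$ |

Corollary 5 of [11] recommends fixing $d=2$ and varying $\kappa$. Theorem 2 shows that this can require a polynomially larger sensitivity parameter.

**Corollary 1 (Cost of setting $d=2$).** *Let $K=2$, $d\ge3$ and $\kappa\ge\kappa_0$. There is an event whose upper bound is at least $1-\varepsilon$ under $\mathrm{CSM}_d(\kappa)$, and at most $\varepsilon$ under $\mathrm{CSM}_2(\kappa')$ for all $\kappa'\le c\,\kappa^{d(d+3)/10}$.*

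**Interpretation of the exponent.** The following count, for $d=K=2$, is a guide to the proofs. The square has about $\kappa^2$ cells of side $1/\kappa$. In each cell, both outcomes are monotone along a common direction. A line through the cell therefore visits a monotone chain of the permutation, say of length $L$.

Parallel lines can visit different chains. If two chains pass through the same $L$ blocks, switching from one to the other moves a level set by only $1/(\kappa L)$. At curvature $\kappa$, this takes a transverse distance of $1/(\kappa\sqrt L)$. A cell thus holds $\sqrt L$ chains, and $N\asymp\kappa^2L^{3/2}$. Every permutation contains such a family of chains once $N\gtrsim\sqrt L\cdot L^2$. Balancing the two relations gives $L\asymp\kappa^2$ and $N\asymp\kappa^5$.

## 5 Discussion

**Limitations.** First, we do not claim that the constant $8$ in Theorem 1 is optimal. Second, Theorem 2 fixes $d$ and $K$, and we have not optimized its constants. It determines the order of the threshold and does not give a numerical cutoff. Third, the event in part (ii) is a worst case, and many queries with many levels gain nothing from the CSM. Fourth, our lower bounds on the width do not cover small $\kappa$ or models with additional assumptions.

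**Conclusion.** For the expected counterfactual outcome with set-valued evidence, a sensitivity analysis only needs to consider $\kappa\le8$. Beyond that value, the sharp bounds are the trimmed means (1). For general bounded queries, the CSM first has a substantial effect at about $\kappa^D$ outcome levels. Substantially narrower bounds at a coarser resolution must rest on a restriction other than curvature.

## A Background materials

**Differential geometry.** We use three standard facts.

- **(F1)** For $\nu=\nabla h/|\nabla h|$, the Jacobian $\nabla\nu$ maps $\mathbb R^d$ into $\nu^\perp$. On $\nu^\perp$, it is the shape operator up to sign. If $h$ is $\kappa$-regular, all eigenvalues of $\nabla\nu$ therefore lie in $[-\kappa,\kappa]$.
- **(F2)** The principal curvatures of the graph of a function $\varphi$ are bounded in size by the operator norm $\|\operatorname{Hess}\varphi\|$.
- **(F3)** A function stays $\kappa$-regular if we add dummy coordinates or compose it with a scalar $C^2$ function whose derivative never vanishes.

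**Block-monotone sets.** We use the following result of Suk and Zeng [15, Theorem 2.3 in the arXiv version].

> There is an absolute constant $c_0>0$ with this property. Let $H\ge2$, $L\ge1$ and $n\ge(c_0L)^H$, and color the pairs of $[n]$ with $H$ colors. Then there are elements $p_l$ and sets $V_l$ with $p_1<V_1<p_2<\dots<V_L<p_{L+1}$ and $|V_l|\ge n/(c_0L)^H$, such that all pairs $\{p_l,v\}$ and $\{v,p_{l+1}\}$ with $v\in V_l$, $l\in[L]$, have the same color.

A **type** is a sign vector $s\in\{\pm1\}^K$ with $s_1=1$. From now on, $H=2^{K-1}$ is the number of types, so that

$$D=d+\frac{d(d+1)}{2(H-1)}.$$

An **$(L,M)$-ladder** of type $s$ consists of blocks $X_1,\dots,X_L\subset[N]^K$, with $M$ points each, such that

$$s_a(y_a-x_a)>0\qquad\text{for all }a\in[K],\ x\in X_l,\ y\in X_{l'},\ l<l'.$$

Order the points of a matching by their first coordinate, and color each pair by the sign vector of its difference. Each color is a transitive relation. The quoted theorem thus gives:

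- **(F4)** Any $M(c_0L)^H$ or more points of a matching contain an $(L,M)$-ladder.

## B Proofs

### B.1 Proof of Lemma 1

We sweep out $W$ with nested U-shaped curves and label each curve by the area that it encloses.

*Step 1 (one curve).* Choose $\kappa'\in(0,\kappa)$ with $r_\pm>1/\kappa'$. There is a smooth convex curve with the following properties:

- Its lowest point is the origin, near which it is a circular arc of curvature $\kappa'$.
- Its curvature is everywhere at most $\kappa'$.
- Above some height $y_0>0$, it consists of two vertical rays on the lines $x=-r_-$ and $x=r_+$.

To obtain the right half, take two circular arcs that each turn by $\pi/4$. Their total width is $1/\kappa'<r_+$. Let the curvature drop smoothly to zero at their junction and at the upper end, keeping both turning angles. This changes the width by an arbitrarily small amount. Insert a segment of slope $1$ at the junction to reach width $r_+$, and append a vertical ray. The left half is analogous.

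Let $\mathcal C$ be the open convex region bounded by this curve. Its outer unit normal $\nu(p)$ satisfies $\nu_2(p)\le0$. Also $p\cdot\nu(p)>0$ for $p\ne0$. Indeed, convexity gives $p\cdot\nu(p)\ge0$, and equality would put the segment $[0,p]$ in $\partial\mathcal C$.

*Step 2 (the family).* Choose $t_1$ with $t_1^3>y_0$. Let $\lambda$ be the increasing affine function with $\lambda(-1)=\kappa'/\kappa$ and $\lambda(t_1)=1$. Set

$$\mathcal C_t=\lambda(t)\,\mathcal C-(0,t^3),\qquad -1\le t\le t_1.$$

Each $\partial\mathcal C_t$ has curvature at most $\kappa$. Since $\mathcal C$ is convex and contains the positive vertical axis, we have $\overline{\mathcal C_t}\subset\mathcal C_{t'}$ for $t<t'$. The set $\overline{\mathcal C_{-1}}$ misses $W$, and $\mathcal C_{t_1}\cap\{0<y<1\}=W$. Hence each $(x,y)\in W$ lies on $\partial\mathcal C_t$ for exactly one $t=t(x,y)\in(-1,t_1)$.

The normal velocity of the point $\lambda(t)p-(0,t^3)$ is

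$$w(t,p)=\lambda'(t)\,p\cdot\nu(p)-3t^2\nu_2(p).$$

It is positive unless $t=0$ and $p=0$. In that case the point is the origin, which is not in $W$. By the inverse function theorem, $t(x,y)$ is smooth on $W$ with a nonvanishing gradient. It is thus $\kappa$-regular.

*Step 3 (the labels).* Let $\mu(s)=|\mathcal C\cap\{y<s\}|$. Then

$$V(t):=|\mathcal C_t\cap W|=\lambda(t)^2\left[\mu\!\left(\frac{1+t^3}{\lambda(t)}\right)-\mu\!\left(\frac{t^3}{\lambda(t)}\right)\right].$$

The function $\mu$ vanishes on $(-\infty,0]$ and is smooth on $(0,\infty)$. For small $s>0$, it equals $\int_0^s2\sqrt{2y/\kappa'-y^2}\,dy$, which is $s^{3/2}$ times a smooth function. Near $t=0$, the last term of $V$ is therefore $\max(t,0)^{9/2}$ times a smooth function. It follows that $V\in C^2(-1,t_1)$.

Moreover, $V$ is the integral in $t$ of $\int_{\partial\mathcal C_t\cap W}w\,d\mathcal H^1$. This quantity is locally bounded away from zero, so $V'>0$.

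Put $G=V(t(x,y))/|W|$. It is $\kappa$-regular by (F3) and uniform by construction. For $t$ near $t_1$, we have $\mathcal C_t\cap W=\{T<\lambda(t)\}$, and so $G=\lambda(t)=T$ on $\partial\mathcal C_t\cap W$. ∎

### B.2 Proof of Theorem 1

Since $A$ and $U$ are independent, the query equals $\mathbb E(Y_a\mid Y_{a'}\in S)$. The mean of $Y_a$ on any event of probability $q$ lies in (1), so it remains to approach the endpoints. The case $q=1$ is trivial.

Let $S^*=\{t\in(0,1):\mathbb F_{a'}^{-1}(t)\in S\}$, so that $|S^*|=q$. For every small $\eta>0$, we construct $\kappa$-ranks $R',R$ with

$$\mathbb P\big(\{R'\in S^*\}\,\triangle\,\{R<q\}\big)<2\eta.\tag{2}$$

This suffices. Take $R_{a'}=R'$ and $R_a=R$, and use the rank $u_1$ for any other treatment. Because $Y_a$ has a fixed integrable law, (2) gives the left endpoint as $\eta\to0$. Taking $R_a=1-R$ gives the right endpoint.

We may also assume $q\le1/2$. Otherwise, we apply the construction to the complement of $S^*$ and replace $R$ by $1-R$. The hypothesis now reads $(1-q)/4>1/\kappa$.

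*Step 1 (the factual rank).* Choose $t_0\in(0,1)$ with

$$|(0,t_0)\setminus S^*|=|(t_0,1)\setminus S^*|=(1-q)/2.$$

Choose a smooth $\rho:[0,1]\to(0,1)$ that equals $1/3$ near $t_0$ and satisfies $\|\rho-\mathbf 1_{S^*}\|_{L^1}<\eta$. We define a continuous function $h(u_1)$ on four consecutive strips by prescribing its inverse slope.

| Strip | Course of $h$ | $\lvert du_1/dh\rvert$ | Width |
|---|---|---|---|
| 1 | $0\to t_0$ | $\rho(h)$ | $w_1=\int_0^{t_0}\rho$ |
| 2 | $t_0\to1\to t_0$ | $(1-\rho(h))/2$ | $w_2=\int_{t_0}^1(1-\rho)$ |
| 3 | $t_0\to0\to t_0$ | $(1-\rho(h))/2$ | $w_3=\int_0^{t_0}(1-\rho)$ |
| 4 | $t_0\to1$ | $\rho(h)$ | $w_4=\int_{t_0}^1\rho$ |

The widths sum to $1$. Near the three common walls, $h$ is affine with slopes $3,-3,3$. Its only creases are at the centers of strips 2 and 3, and it is symmetric on each of these strips. Their half-widths are at least $(1-q)/4-\eta/2$, which exceeds $1/\kappa$ for small $\eta$. Fold both creases and call the result $R'$.

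Let $O$ be the union of strips 1 and 4. It contributes the density $\rho$ to the law of $R'$, and its complement contributes $1-\rho$. Hence $R'$ is a $\kappa$-rank, and

$$\mathbb P\big(O\,\triangle\,\{R'\in S^*\}\big)=\|\rho-\mathbf 1_{S^*}\|_{L^1}<\eta.$$

*Step 2 (the counterfactual rank).* Put $\tilde q=w_1+w_4$, so that $|\tilde q-q|<\eta$. Since $0<w_1<\tilde q$, there is a smooth $\sigma:[0,\tilde q]\to(0,1)$ with integral $w_1$ that equals $1/2$ near $\tilde q$. Define a second function of $u_1$ as follows:

- On strip 1, it rises from $0$ to $\tilde q$ with inverse slope $\sigma$.
- On strips 2 and 3 together, it rises to $1$ and returns to $\tilde q$ with inverse slope $1/2$.
- On strip 4, it falls to $0$ with inverse slope $1-\sigma$.

This function is uniformly distributed. It is smooth apart from one symmetric crease of half-width $(w_2+w_3)/2>1/\kappa$. Folding that crease gives a $\kappa$-rank $R$ with $\{R<\tilde q\}=O$ up to a null set. This proves (2). ∎

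### B.3 Proof of Lemma 2

(a) Put $z=x+r\nu(x)$, so that $\overline{\mathbb B}(z,r)\subset\Omega$. Consider the equation

$$u+s\nu(u)=z,\qquad u\in\Omega,\quad 0\le s\le r.$$

Every solution has $|u-z|=s$, so the solutions $(s,u)$ form a compact set. By (F1), the matrix $\mathrm{Id}+s\nabla\nu(u)$ is invertible. The implicit function theorem and compactness show that the number of solutions $u$ is finite and locally constant in $s$. For $s=0$, there is exactly one. Hence $x$ is the only solution for $s=r$.

Since $h$ has no critical points, any minimizer of $h$ on $\overline{\mathbb B}(z,r)$ lies on the sphere, and the gradient there points toward $z$. Such a point solves the equation with $s=r$. Thus $x$ is the unique minimizer. The second claim follows by passing to $-h$.

(b) Assume $h(x)\le h(y)$. By (a), the balls $\mathbb B(x-r\nu(x),r)$ and $\mathbb B(y+r\nu(y),r)$ are disjoint. Hence $2r\le|x-y|+r|\nu(x)+\nu(y)|$, and

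$$|\nu(x)-\nu(y)|^2=4-|\nu(x)+\nu(y)|^2\le4\big(2-|\nu(x)+\nu(y)|\big)\le4|x-y|/r.$$

(c) By (a), the set $\{h(x)<h<h(y)\}$ contains $\mathbb B(x+r\nu(x),r)\cap\mathbb B(y-r\nu(y),r)$. With $w=\gamma\ell/2$, the squared distance between the two centers is

$$|r(\nu(x)+\nu(y))-\ell e|^2\le4r^2-4\gamma r\ell+\ell^2\le(2r-w)^2.$$

Consider the cylinder of height $w/2$ and radius $\sqrt{rw}/2$ that is centered at their midpoint and whose axis passes through both. Each of its points has squared distance at most $(r-w/4)^2+rw/4<r^2$ from either center. The cylinder therefore lies in both balls, and its volume gives the bound. ∎

### B.4 Proof of Lemma 3

We split the matching into ladders and give each ladder one cell of the noise space. Fix $\delta=\varepsilon/(6K+2d+1)$. For a large integer $n$, put

$$m=\left\lfloor\big(\delta n^d/c_0^H\big)^{1/(2H-2)}\right\rfloor,\qquad L=m^2,\qquad M=m^{d-1},\qquad N=n^dML.$$

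Then $M(c_0L)^H\le\delta N$ and $N\asymp n^D$. We realize any matching $X\subset[N]^K$ with curvature at most $C_1n$, where $C_1$ depends only on $d$ and $\delta$. The lemma then follows with $n=\lfloor\kappa/C_1\rfloor$.

*Step 1 (ladders).* Discard each $x\in X$ for which some $I_{x_a}$ is not contained in $[2\delta,1-2\delta]$. For large $n$, this removes between $4\delta N$ and $5K\delta N$ points. Using (F4), extract disjoint $(L,M)$-ladders until fewer than $\delta N$ points remain. The number $J$ of ladders satisfies

$$(1-6K\delta)n^d\le J\le(1-4\delta)n^d.\tag{3}$$

Split each ladder into $M$ disjoint *chains*, each containing one point of every block.

*Step 2 (layout).* Write $u=(u_1,v)$ with $v\in(0,1)^{d-1}$. Cut $\Omega$ along $u_1$ into $n$ slabs of equal width. Cut each slab into $n^{d-1}$ cubical cells of side $1/n$.

Give each ladder its own cell, so that the ladders of each type occupy a run of consecutive slabs. Separate successive runs by one empty *switching slab*. This needs at most $J/n^{d-1}+2H$ slabs, which is at most $n$ for large $n$ by (3). Append any remaining slabs to the last run.

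We denote an occupied cell, and also its cube of $v$-values, by $B$. The *core* of a cube is the concentric cube whose side is smaller by the factor $1-\delta$. Cut the core of each $v$-cube $B$ into $m^{d-1}=M$ equal cubes $\tau$. Assign one chain $X_\tau$ of the ladder to each $\tau$.

Fix a smooth $\chi:\mathbb R^{d-1}\to[0,1]$ that has compact support in the open unit cube and equals $1$ on its core. Let $\chi_B$ and $\chi_\tau$ be its rescaled copies on $B$ and $\tau$. Put $\beta=\int\chi<1$ and $C_\chi=\sup\|\operatorname{Hess}\chi\|$.

*Step 3 (densities).* Fix a treatment $a$, which we suppress in the notation for densities. Choose smooth probability densities $\phi_i\le N/(1-\delta)$ supported in $I_i$. Choose a smooth $p_0:[0,1]\to(0,1]$ such that

$$p_0=1\text{ on }[0,\delta]\cup[1-\delta,1],\qquad p_0\le\delta\text{ on }[2\delta,1-2\delta],\qquad \eta:=\int_\delta^{1-\delta}p_0\le\frac{\delta}{L+1}.$$

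We use the same $p_0$ for all treatments. With $\theta=1-2\delta-\eta$ and $\omega=\beta J/n^d<1$, define

$$p_\tau=p_0+\frac\theta L\sum_{x\in X_\tau}\phi_{x_a},\qquad p_B=\frac1M\sum_{\tau\subset B}p_\tau,\qquad p_*=\frac{1-\beta n^{-d}\sum_Bp_B}{1-\omega}.\tag{4}$$

The last sum runs over all $J$ occupied cells. All three functions are smooth, have integral $1$, and equal $1$ on $[0,\delta]\cup[1-\delta,1]$. The first two are clearly positive. For the third, note that

$$\beta n^{-d}\sum_Bp_B=\omega p_0+\frac{\beta\theta}N\sum_{x\text{ in a ladder}}\phi_{x_a}.$$

The indices $x_a$ are distinct. The last term is therefore at most $(1-2\delta)/(1-\delta)\le1-\delta$, and it vanishes outside $[2\delta,1-2\delta]$. The whole expression is at most $\max(\omega,\ \omega\delta+1-\delta)<1$. Hence $p_*>0$.

In each slab, set

$$p(t,v)=p_*(t)+\sum_B\chi_B(v)\,(p_B-p_*)(t)+\sum_B\sum_{\tau\subset B}\chi_\tau(v)\,(p_\tau-p_B)(t),\tag{5}$$

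where $B$ runs over the occupied cells of that slab. Since $\chi_B=1$ on the support of $\chi_\tau$, the function $p(\cdot,v)$ is a convex combination of the densities in (4). It is thus a positive probability density. Let $\Phi(t,v)=\int_0^tp(t',v)\,dt'$.

*Step 4 (mechanisms and marginals).* A *sweep* of a slab is the function $h$ defined by

$$\Phi(h(u),v)=z,$$

where $z$ is an affine function of $u_1$ that runs across the slab from $0$ to $1$ (upward) or from $1$ to $0$ (downward). A sweep is smooth, has $\partial h/\partial u_1\ne0$, and equals $0$ on one wall and $1$ on the other.

Let $h_1$ sweep the slabs alternately upward and downward. In a run of type $s$, let $h_a$ sweep in the same direction as $h_1$ if $s_a=1$, and in the opposite direction otherwise. In a switching slab, we have $p=p_*$. There, $h_a$ makes one sweep if its two wall values differ, and two opposite sweeps of half the width if they agree. Each $h_a$ is then continuous.

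Conditionally on the slab and on $v$, the variable $h_a(U)$ has density $p(\cdot,v)$. The last sum in (5) integrates to zero in $v$, because all $\chi_\tau$ have the same integral. By (4), the density of $h_a(U)$ is therefore

$$(1-\omega)p_*+\beta n^{-d}\sum_Bp_B=1.$$

*Step 5 (curvature).* Let $\Phi_\tau,\Phi_B,\Phi_*$ be the CDFs of the densities in (4). The blocks of a ladder are ordered along axis $a$. For any $t$, all blocks but at most one have their intervals entirely on one side of $t$. Such a block contributes the same amount to $\Phi_\tau(t)$ for every $\tau\subset B$. Hence

$$|\Phi_\tau-\Phi_B|\le1/L=m^{-2}.$$

Together with $|\Phi_B-\Phi_*|\le1$, and with the disjointness of the supports within each sum of (5), this gives

$$\|\operatorname{Hess}_v\Phi\|\le C_\chi n^2+C_\chi\frac{n^2m^2}{(1-\delta)^2}\cdot\frac1{m^2}\le5C_\chi n^2.$$

In a switching slab, the level sets are flat. In any other slab, they are graphs $u_1=\text{const}\pm\Phi(t,v)/n$. By (F2), their principal curvatures are at most $5C_\chi n$ in size.

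It remains to treat the creases between consecutive sweeps. We have $\Phi(t,v)=t$ when $t$ is within $\delta$ of $0$ or $1$. Around each crease, $h_a$ therefore equals $\delta T$ or $1-\delta T$, with half-widths $r_\pm\in\{\delta/n,\ \delta/(2n)\}$. These neighborhoods are disjoint. Put $C_1=\max(5C_\chi,\,3/\delta)$ and fold all creases. For $\kappa\ge C_1n$, this produces $\kappa$-ranks $R_1,\dots,R_K$. They agree with the $h_a$ wherever $\delta<z<1-\delta$.

*Step 6 (alignment).* Consider an occupied cell of type $s$, and let $v$ lie in the core of some $\tau$. Then $\Phi(\cdot,v)=\Phi_\tau$. If $i$ is the $l$-th smallest $a$-coordinate in $X_\tau$, then

$$\Phi_\tau\!\left(\tfrac{i-1}N\right)\le\delta+\eta+\theta\tfrac{l-1}L,\qquad\Phi_\tau\!\left(\tfrac iN\right)\ge\delta+\theta\tfrac lL.$$

Thus $R_a\in I_i$ whenever the sweep coordinate of $h_a$ lies in

$$Z_l=\left(\delta+\eta+\theta\tfrac{l-1}L,\ \ \delta+\theta\tfrac lL\right)\subset(\delta,1-\delta).$$

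Since $2\delta+\eta+\theta=1$, we have $1-Z_l=Z_{L+1-l}$.

Now let the sweep coordinate of $h_1$ lie in $Z_l$, and let $x$ be the point of $X_\tau$ in block $l$. If $s_a=1$, then $x_a$ is the $l$-th smallest $a$-coordinate, and the sweep coordinate of $h_a$ lies in $Z_l$. If $s_a=-1$, then $x_a$ is the $(L+1-l)$-th smallest, and the sweep coordinate lies in $Z_{L+1-l}$. In both cases $R_a\in I_{x_a}$, so $\mathbf R\in\square_x$.

The intervals $Z_l$ are disjoint and have total length $\theta-L\eta\ge1-3\delta$. With (3), we obtain

$$\mathbb P(\mathbf R\in E_X)\ge(1-6K\delta)(1-\delta)^{2(d-1)}(1-3\delta)\ge1-\varepsilon.\qquad∎$$

### B.5 Proof of Lemma 4

We build a matching in which every monotone chain is either short or confined to a narrow range of ranks. Lemma 2 then shows that both kinds of chain carry little probability.

*Step 1 (the matching).* List the types as $s^{(1)},\dots,s^{(H)}$. For integers $b\ge2$ and $b'\ge1$, consider the $N=b^{H-1}b'$ words in $[b]^{H-1}\times[b']$. For each $a$, order the words lexicographically, reading digit $j$ upward if $s_a^{(j)}=1$ and downward otherwise. The $K$ positions of a word in these orders form a point of $[N]^K$. These points form a matching $X$.

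If two words first differ in digit $j$, the difference of their points has sign vector $\pm s^{(j)}$. Consider a subset of $X$ in which all differences have sign vector $\pm s^{(j)}$. Its words pairwise first differ in digit $j$. Consequently:

- If $j<H$, the subset has at most $b$ points.
- If $j=H$, its words share their first $H-1$ digits. The intervals $I_{x_1}$ of its points then lie in one interval of length $b'/N=b^{1-H}$.

*Step 2 (a common monotone direction).* A union of $K$ sufficiently thin equatorial bands cannot cover the unit sphere. Hence there is $\gamma=\gamma(d,K)\in(0,1)$ such that any $K$ unit vectors $\nu_a$ admit a unit vector $e$ with $|e\cdot\nu_a|\ge2\gamma$ for all $a$.

Let $R_1,\dots,R_K$ be $\kappa$-ranks with unit normal fields $\nu_a$. Put

$$\bar\kappa=\max(\kappa,\,12d/\varepsilon),\qquad r=\frac1{2\bar\kappa},\qquad\Delta=\frac{\gamma^2r}4.$$

Tile $\mathbb R^d$ with cubes of diameter $\Delta$, and keep those contained in $[3r,1-3r]^d$. They cover $[4r,1-4r]^d$, so they miss probability at most $8dr\le\varepsilon/3$.

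By Lemma 2(b), each $\nu_a$ varies by at most $\gamma$ on a kept cube. There are thus a unit vector $e$ and a type $s$ such that $s_a\,e\cdot\nu_a\ge\gamma$ throughout that cube, for all $a$.

*Step 3 (one cube).* Consider a segment of the cube parallel to $e$. Every $s_aR_a$ increases strictly along it. The points $x\in X$ whose boxes are visited by $\mathbf R$ on this segment therefore have differences with sign vector $\pm s$, and Step 1 applies to them.

Put $\alpha=2/(d+1)$. For any interval $I$, the part of the segment on which $R_1\in I$ is a subsegment of length at most $\Delta\le\gamma r$. Apply Lemma 2(c) to pairs of its points. Since $R_1$ is uniform, the length of the subsegment is at most

$$C_2\,r\,\big(|I|/r^d\big)^\alpha,$$

where $C_2$ depends only on $d$ and $K$. By the two cases of Step 1, the part of the segment on which $\mathbf R\in E_X$ has length at most

$$C_2\,r\left[b\left(\frac1{Nr^d}\right)^\alpha+\left(\frac1{b^{H-1}r^d}\right)^\alpha\right].$$

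The projection of the cube along $e$ has measure at most $\Delta^{d-1}$, and the cube has volume $(\Delta/\sqrt d)^d$. We integrate over the segments and sum over the cubes. For some $C_3=C_3(d,K)$, this gives

$$\mathbb P(\mathbf R\in E_X)\le\frac\varepsilon3+C_3\,b\left(\frac{\bar\kappa^d}N\right)^\alpha+C_3\left(\frac{\bar\kappa^d}{b^{H-1}}\right)^\alpha.\tag{6}$$

*Step 4 (parameters).* Choose $\Lambda\ge1$ with $C_3\Lambda^{-\alpha}\le\varepsilon/3$. Put $b=\lceil(\Lambda\bar\kappa^d)^{1/(H-1)}\rceil$. Let $b'$ be the least positive integer for which $N\ge\Lambda\bar\kappa^db^{(d+1)/2}$. These choices do not depend on the ranks, and they make each term of (6) at most $\varepsilon/3$. Finally,

$$N\le\Lambda\bar\kappa^db^{(d+1)/2}+b^{H-1}\le C(1+\kappa)^D.\qquad∎$$

### B.6 Proof of Theorem 2

We work on the rank scale, where the bins of a query are subintervals of $(0,1)$.

(i) It suffices to treat upper endpoints, since we can replace $g$ by $1-g$. Take $N$ from Lemma 3 with $\varepsilon/2$ in place of $\varepsilon$. If $c$ is small enough, the inequalities $1\le k\le c\kappa^D$ imply both $\kappa\ge\kappa_0$ and $2Kk/N\le\varepsilon/2$.

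The assumption-free upper endpoint $\overline Q$ is the value of a linear program over nonnegative tables with at most $Kk$ marginal constraints. Some optimal table therefore has at most $Kk$ nonzero entries $\pi_j$.

On each axis $a$, divide every bin into intervals $S_{j,a}$ of length $\pi_j$, one for each nonzero entry that uses this bin. Each $S_{j,a}$ contains at least $N\pi_j-2$ of the intervals $I_i$. For each $j$, we can thus select at least $N\pi_j-2$ points $x$ with $\square_x\subset\prod_aS_{j,a}$, without repeating a value in any coordinate. Complete the selected points to a matching $X$. With $g_x=\inf_{\square_x}g$, we have

$$\frac1N\sum_{x\in X}g_x\ge\overline Q-\frac{2Kk}N.$$

Take the ranks that Lemma 3 provides for $X$. Each box has probability at most $1/N$, and $0\le g_x\le1$. Therefore

$$\mathbb E\,g(\mathbf R)\ge\frac1N\sum_{x\in X}g_x-\sum_{x\in X}\left(\frac1N-\mathbb P(\mathbf R\in\square_x)\right)\ge\overline Q-\frac{2Kk}N-\frac\varepsilon2\ge\overline Q-\varepsilon.$$

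(ii) Take $X$ from Lemma 4. Up to the endpoints of the bins, which have probability zero, the indicator of $E_X$ is a $k$-level query for every $k\ge N$. Its CSM upper bound is at most $\varepsilon$.

The uniform law on $E_X$ has uniform marginals and gives the event probability $1$. A cyclic shift of the first coordinate of $X$ gives a disjoint matching, and hence a coupling under which the event has probability $0$. ∎

### B.7 Proof of Corollary 1

For $K=2$, we have $D=d(d+3)/2$, which is $5$ in dimension two. Put $\kappa'=c\,\kappa^{d(d+3)/10}$. Theorem 2(ii) in dimension two gives an event with $k=\lceil C(1+\kappa')^5\rceil$ levels. Its assumption-free upper bound is $1$. Its upper bound under $\mathrm{CSM}_2(\kappa')$, and under any smaller curvature bound, is at most $\varepsilon$.

For small $c$ and large $\kappa$, this $k$ satisfies the hypothesis of Theorem 2(i) in dimension $d$. The upper bound under $\mathrm{CSM}_d(\kappa)$ is thus at least $1-\varepsilon$. ∎
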